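\documentclass[english,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,cite}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Strict Lyapunov Functions and Decay Rates from the Nonsmooth LaSalle-Yoshizawa Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LaSalle-Yoshizawa Theorem shows that a semi-definite dissipation rate $W$ tends to zero, but it gives neither a decay rate nor a strict Lyapunov function. In this paper, both are obtained for nonautonomous discontinuous systems with semialgebraic or, more generally, polynomially bounded o-minimal models. Let $M$ be the closure of the union of the solution arcs along which $W$ vanishes. A smooth cross term of the same class is shown to exist that makes the Lyapunov function strictly decreasing off $M$. It yields a \L{}ojasiewicz inequality along solutions and, when $M$ is the origin, power-law decay. The method also turns a Matrosov family of merely continuous functions into one smooth strict Lyapunov function with a H\"older robustness bound. For semialgebraic data, the decrease conditions are decidable and the new functions are computable. If only complete dissipation-free solutions are excluded, the decay can be logarithmic.
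\end{abstract}

\section{Introduction}

For smooth systems, a Lyapunov function with a negative semi-definite derivative can often be repaired. Cross terms built from Lie derivatives make the derivative negative definite, and decay rates and robustness margins follow \cite{Mazenc2004,Malisoff2009,Dymov2024}. However, these Lie derivatives do not exist when the right-hand side is discontinuous. For such systems, Fischer, Kamalapurkar and Dixon \cite{Fischer2012} deduced from $\dot V\le-W$ that $W\to0$ along Filippov solutions, and their result was extended in \cite{Kamalapurkar2019,Kamalapurkar2020}. Invariance principles \cite{Shevitz1994,Bacciotti1999} and Matrosov theorems \cite{Loria2005,Teel2016} locate the limit set more precisely, but also give no rate. The converse theorem of \cite{Clarke1998} supplies a smooth strict Lyapunov function, but builds it from the solutions, so that no rate can be read from it. Explicit strict functions have been found for particular loops, such as the super-twisting and RISE controllers \cite{Moreno2012,Patil2022}. Semialgebraic strict functions are known for some classes of analytic sinks, and can fail to exist even for a planar cubic sink \cite{Gasanov2026}.

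In this paper, the repair is shown to be possible for every system with a tame model, in any dimension. Semialgebraic systems, and piecewise analytic systems on compact sets, are tame. Sliding, accumulation of switching times, nonunique solutions and bounded measurable disturbances are all allowed. Theorem~\ref{thm:cross} gives a smooth tame cross term that produces strict decrease at every point near which no solution is free of dissipation for a positive length of time. Theorem~\ref{thm:loj} and Corollary~\ref{cor:ly} use it to make the conclusion of \cite{Fischer2012} quantitative, with no tameness assumption on $V$. Theorem~\ref{thm:mat} characterizes the existence of a smooth tame strict Lyapunov function by a condition that involves no derivatives. Corollary~\ref{cor:alg} makes the results algorithmic, as was done for LaSalle's principle for polynomial differential equations in \cite{Gerbet2022}.

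Several ingredients come from earlier work. Restricting an inclusion to the velocities tangent to a stratum is an idea of \cite{Bressan2007,Barnard2013}. Stratified gradients and chain rules appear in \cite{Bolte2007,Davis2020}. Smoothing one stratum at a time is standard in o-minimal approximation \cite{Escribano2002,Nguyen2026}, and weights that depend on the level of $V$ are used throughout \cite{Malisoff2009}. The new step is to smooth while preserving a Lyapunov inequality that is known only along solutions, and then to apply this to an inclusion that has no solutions at all.

\section{Preliminaries}

The systems of interest have the form
\begin{equation}
\dot x=f(x,t),\label{eq:ode}
\end{equation}
where $\D\subset\R^n$ is open and $f:\D\times[0,\infty)\to\R^n$ is measurable and locally essentially bounded. Solutions are those of $\dot x\in K[f](x,t)$, where $K[f]$ is Filippov's regularization \cite{Filippov1988}. An integer $p\ge2$ is fixed throughout. For $Z\subset\R^n$, let $d_Z=\min\{1,\dist(\cdot,Z)\}$, with $d_\emptyset=1$. The notation $\xi^TZ\le a$ means that $\xi^Tv\le a$ for all $v\in Z$, and likewise for $<$.

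\begin{defn}
\textbf{(Definable Sets and Maps)} \cite{Dries1996} Fix an o-minimal structure on the real field that is polynomially bounded, i.e., every function $\R\to\R$ in it is $O(t^N)$ as $t\to\infty$ for some $N$. A set is definable if it belongs to the structure, and a map is definable if its graph is.
\end{defn}

The reader may take ``definable'' to mean ``semialgebraic.'' The globally subanalytic sets are a larger example, which includes analytic functions restricted to compact boxes. The following facts are standard \cite{Dries1996}, with $\dim\emptyset=-1$.
\begin{enumerate}
\item[O1)] Sets described by first-order formulas in definable sets are definable. A definable set-valued map with nonempty values has a definable selection.
\item[O2)] Let $X$ be definable with $\dim X\le k$, and let $g$ be a definable map on $X$. There is a definable $Y$, closed in $X$, with $\dim Y<k$, such that $X\setminus Y$ is a (possibly empty) $k$-dimensional $C^{p+1}$ submanifold on which $g$ is $C^p$. Taking closures preserves dimension. A definable subset of a $k$-dimensional definable manifold with empty interior has dimension less than $k$.
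\item[O3)] Every closed definable subset of $\R^n$ is the zero set of a definable $C^p$ function.
\item[O4)] (\L{}ojasiewicz) If $g,h$ are continuous and definable on a compact definable set, and $h=0$ wherever $g=0$, then $|h|^N\le C|g|$ for some $C,N>0$.
\end{enumerate}

\begin{defn}
\textbf{(Tame Inclusion)} Let $\D$ be open and definable. A map $F:\D\rightrightarrows\R^n$ is tame if it is locally bounded, its values are convex, and its graph is definable and closed in $\D\times\R^n$. Empty values are allowed. A solution of $F$ is a locally absolutely continuous curve in $\D$, defined on an interval of positive length, with $\dot x\in F(x)$ almost everywhere (a.e.).
\end{defn}

Let $\mu(x)=\max\{\|v\|:v\in F(x)\cup\{0\}\}$. Solutions are locally Lipschitz. Since $F$ is upper semicontinuous with compact values,
\begin{equation}
\{x:\xi(x)^TF(x)<b(x)\}\ \text{is open}\label{eq:open}
\end{equation}
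whenever $\xi$ and $b$ are continuous on an open subset of $\D$.

\begin{defn}
\textbf{(Tame Model)} A tame model of (\ref{eq:ode}) is a tame map $F$ on $\D\times\R^l$, $l\ge0$, together with a bounded, locally absolutely continuous signal $\omega:[0,\infty)\to\R^l$, such that for almost all $t$ and all $x\in\D$,
\[
K[f](x,t)\times\{\dot\omega(t)\}\subset F(x,\omega(t)).
\]
\end{defn}

If $f$ is definable and autonomous, then $K[f]$ is itself a tame model. Indeed, $f$ is continuous on an open definable set of full measure, and $K[f](x)$ is the convex hull of the limits of $f$ at $x$ from that set. More generally, let $f(x,t)=g(x,\omega(t),d(t))$ with $g$ definable and locally bounded. Suppose that $d$ is measurable with values in a compact definable set $\Delta$, and that $\omega$ is a bounded solution of a tame map $E$. A model is then $F=G\times E$, where $G(x,\omega)$ is the convex hull of the limits of $g(x_i,\omega_i,d_i)$ with $(x_i,\omega_i)\to(x,\omega)$ and $d_i\in\Delta$. This covers references and disturbances for which only bounds on finitely many derivatives are known. The signals themselves need not be definable.

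\begin{defn}
\textbf{(Lyapunov Pair)} Continuous functions $V,W:\D\to\R$ form a Lyapunov pair for $F$ if every solution satisfies
\[
V(x(t))-V(x(s))\le-\int_s^tW(x(\tau))\,d\tau,\qquad s\le t.
\]
\end{defn}

\begin{defn}
\textbf{(Dissipation-Free Set)} For $W\ge0$, the set $M(F,W)$ is the closure in $\D$ of the union of the ranges of all solutions of $F$ along which $W\equiv0$.
\end{defn}

For an autonomous analytic equation and analytic $W$, a solution on which $W$ vanishes for a short time has $W\equiv0$ for all time. In that case $M(F,W)$ is LaSalle's largest invariant subset of $\{W=0\}$. In general it can be larger.

The next two lemmas identify the velocities that solutions actually use. In both, $F$ is tame and $V$ is continuous and definable on $\D$. The gradient of $V$ along a submanifold $S$ is denoted by $\nabla_SV$.

\begin{lem}\label{lem:strata}
Let $X$ be definable and closed in $\D$, with $\dim X\le k$. There is a definable $Y\subset X$, closed in $\D$, with $\dim Y<k$, such that $S=X\setminus Y$ is a (possibly empty) $k$-dimensional $C^{p+1}$ submanifold on which $V$ is $C^p$ and $x\mapsto F(x)\cap T_xS$ is lower semicontinuous. For any such $S$ and any $x\in S$, every $v\in F(x)\cap T_xS$ is the initial velocity of a $C^1$ solution that starts at $x$ and lies in $S$.
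\end{lem}
\begin{IEEEproof}
Apply O2 to $X$ and $V$. On the resulting manifold, the map $x\mapsto F(x)\cap T_xS$ has closed graph, so it is lower semicontinuous outside a meager set \cite[Theorem 5.55]{Rockafellar1998}. The exceptional set is definable and has empty interior, so its dimension is less than $k$. Add its closure in $\D$ to $Y$.

Now let $v\in F(x)\cap T_xS$. For $y\in S$ near $x$, the sets $F(y)\cap T_yS$ are nonempty, compact, convex and continuous in $y$. Their points nearest to $v$ form a continuous tangent vector field equal to $v$ at $x$. Peano's theorem gives the solution.
\end{IEEEproof}

Applying Lemma~\ref{lem:strata} successively for $k=n,\dots,0$, starting from $X=\D$, partitions $\D$ into manifolds $S_n,\dots,S_0$. Define
\[
F_*(x)=F(x)\cap T_xS_k,\qquad x\in S_k.
\]

\begin{lem}\label{lem:chain}
\textbf{\emph{(Exact Chain Rule)}} Every solution of $F$ satisfies $\dot x\in F_*(x)$ a.e. For continuous $W$, the pair $(V,W)$ is a Lyapunov pair if and only if
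\begin{equation}
\nabla_{S_k}V(x)^TF_*(x)\le-W(x)\quad\forall x\in S_k,\ \forall k.\label{eq:test}
\end{equation}
In that case, $V$ is locally absolutely continuous along solutions.
\end{lem}
\begin{IEEEproof}
Let $x$ be a solution on $[a,b]$. Call a time $t$ good if $\dot x(t)$ exists, lies in $F(x(t))$, and there are times $t_j>t$, $t_j\to t$, with $x(t_j)$ in the same $S_k$ as $x(t)$. A subset of $\R$ has at most countably many points that are isolated from the right, so almost every $t$ is good. At a good time, $\dot x(t)\in T_{x(t)}S_k$. This proves the first claim.

Necessity of (\ref{eq:test}) follows by differentiating along the solutions of Lemma~\ref{lem:strata}. For sufficiency, a classical argument \cite{Saks1937} is used. Fix $\epsilon>0$ and let
\[
\phi(t)=V(x(t))+\int_a^tW(x(\tau))\,d\tau-\epsilon t.
\]
Each $S_k$ is a countable union of compact sets on which $V$ is Lipschitz. Hence $[a,b]$ is a countable union of sets on which $\phi$ is Lipschitz, and $\phi$ maps null sets to null sets.

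Suppose that $\phi(b)>\phi(a)$. For $y\in(\phi(a),\phi(b))$, let $t_y$ be the last time at which $\phi=y$, so that $\phi>y$ on $(t_y,b]$. At a good time, (\ref{eq:test}) shows that the difference quotients of $\phi$ along $t_j$ have a limit that is at most $-\epsilon$. Thus no $t_y$ is good, and the image of a null set contains an interval, a contradiction. Letting $\epsilon\to0$ proves sufficiency.

Finally, $\phi$ is continuous and monotone and maps null sets to null sets. It is therefore absolutely continuous, by the Banach-Zarecki theorem.
\end{IEEEproof}

\begin{rem}\label{rem:exact}
In \cite{Fischer2012}, Corollary~1 assumes decrease along a solution and Corollary~2 assumes a stronger pointwise inequality. The pointwise test (\ref{eq:test}) is equivalent to decrease along all solutions, and $V$ need be neither regular nor Lipschitz. Moreover, a closed set that contains $(x,\dot x)$ a.e.\ for every solution contains the graph of $F_*$, by Lemma~\ref{lem:strata}. Up to closure of graphs, the removal of infeasible directions proposed in \cite{Kamalapurkar2020} can therefore go no further than $F_*$.
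\end{rem}

\begin{rem}\label{rem:M}
For continuous definable $W\ge0$, let $F_0=F$ on $\{W=0\}$ and $F_0=\emptyset$ elsewhere. Then $F_0$ is tame. By Lemmas~\ref{lem:strata} and~\ref{lem:chain}, $M(F,W)$ is the closure in $\D$ of $\{x:(F_0)_*(x)\ne\emptyset\}$. In particular, it is definable.
\end{rem}

\section{Main Result}

Two auxiliary lemmas precede the construction of the cross term. The first supplies weights and cutoff functions.

\begin{lem}\label{lem:gauge}
Let $\Omega\subset\R^n$ be open and definable.
\begin{enumerate}
\item There is a definable $C^p$ function $\rho:\R^n\to[0,1]$, called a gauge of $\Omega$, such that $\{\rho>0\}=\Omega$ and every locally bounded definable $g:\Omega\to\R$ satisfies $|g|\le C\rho^{-N}$ for some $C$ and some integer $N$.
\item If $S\subset O\subset\Omega$ are definable, $S$ is closed in $\Omega$ and $O$ is open, then there is a definable $C^p$ function $\chi:\Omega\to[0,1]$ equal to $1$ near $S$ and to $0$ near $\Omega\setminus O$.
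\end{enumerate}
\end{lem}
\begin{IEEEproof}
By O3, take $g_0$ with zero set $\R^n\setminus\Omega$, and let $\rho=g_0^2/((1+g_0^2)(1+\|x\|^2))$. For $s>0$, the set $\{\rho\ge s\}$ is a compact subset of $\Omega$. The supremum of $|g|$ over it is a finite, monotone, definable function of $s$, so it is at most $Cs^{-N}$ on $(0,1]$.

For the second claim, let $a=d_S$ and $b=d_{\R^n\setminus O}$. Then $a+b>0$ on $\Omega$, so the closed sets $\{2a\le b\}$ and $\{2b\le a\}$ do not meet in $\Omega$. Write them as the zero sets of $g_1$ and $g_2$ by O3, and take $\chi=g_2^2/(g_1^2+g_2^2)$.
\end{IEEEproof}

The second lemma converts an inequality along solutions into a classical inequality for every velocity in $F$, including those that no solution uses.

\begin{lem}\label{lem:smooth}
\textbf{\emph{(Definable Smoothing)}} Let $(V,W)$ be a definable Lyapunov pair for a tame map $F$ on $\D$. Let $\delta:\D\to(0,\infty)$ be definable, with $1/\delta$ locally bounded. There is a definable $U\in C^p(\D)$ such that
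\[
|U-V|\le\delta,\qquad\nabla U^TF\le-W+\delta\quad\text{on }\D.
\]
\end{lem}
\begin{IEEEproof}
By Lemma~\ref{lem:gauge}, $\delta$ may be decreased to a positive continuous definable function. Let $\eta=\delta/(n+2)$. The following claim is proved for $k=n,\dots,-1$ in turn. There are a definable set $X$, closed in $\D$, with $\dim X\le k$, and a continuous definable $U:\D\to\R$ that equals $V$ on $X$, is $C^p$ on $\D\setminus X$, and satisfies
\begin{equation}
\begin{aligned}
|U-V|&\le(n-k)\eta&&\text{on }\D,\\
\nabla U^TF&\le-W+(n-k+1)\eta&&\text{on }\D\setminus X.
\end{aligned}\label{eq:ind}
\end{equation}
For $k=n$, take $X=\D$ and $U=V$. The case $k=-1$ is the lemma. Suppose that the claim holds for some $k\ge0$, and take $Y$ and $S=X\setminus Y$ from Lemma~\ref{lem:strata}. The claim for $k-1$ will hold with $Y$ in place of $X$. If $S$ is empty, $U$ needs no change.

\emph{Step 1: a smooth function near $S$.} Fix $x\in S$, let $b=-W(x)+\eta(x)$, and let $P$ be the orthogonal projection onto the normal space of $S$ at $x$. Differentiating along the solutions of Lemma~\ref{lem:strata} gives $\nabla_SV(x)^Tv\le-W(x)$ for all $v\in F(x)$ with $Pv=0$. Hence the compact convex set
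\[
\{(Pv,\nabla_SV(x)^Tv):v\in F(x)\}
\]
misses the ray $\{0\}\times[b,\infty)$. If $F(x)\ne\emptyset$, strict separation gives a normal vector $\nu$ and a number $\beta\ge0$ with $(\nu+\beta\nabla_SV(x))^TF(x)<\beta b$. By compactness, $\beta$ can be increased slightly, and then scaled to $1$. Thus
\begin{equation}
(\nabla_SV(x)+\nu(x))^TF(x)<-W(x)+\eta(x)\label{eq:sep}
\end{equation}
for some normal vector $\nu(x)$. This is trivially so if $F(x)=\emptyset$. By O1, $\nu$ can be chosen definable. By O2, it is $C^p$ after $Y$ is enlarged, with $Y$ still closed and of dimension less than $k$.

Let $\Omega=\D\setminus Y$, in which $S$ is closed. The nearest-point projection $\pi$ onto $S$ is single-valued and $C^p$ on an open neighborhood of $S$, and the largest such neighborhood is definable by O1. There, let
\[
L(y)=V(\pi(y))+\nu(\pi(y))^T(y-\pi(y)).
\]
On $S$, $L=V=U$ and $\nabla L=\nabla_SV+\nu$. By (\ref{eq:open}) and (\ref{eq:sep}), there is an open definable $O$, with $S\subset O\subset\Omega$, on which
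\begin{equation}
\nabla L^TF<-W+\eta.\label{eq:L}
\end{equation}

\emph{Step 2: gluing.} Take $\chi$ for $S\subset O\subset\Omega$ and a gauge $\rho$ of $\Omega$ from Lemma~\ref{lem:gauge}. The function $(1+\mu\|\nabla\chi\|+\mu\|\nabla\rho\|)/\eta$ is definable and locally bounded on $\Omega$. Hence, for a large integer $N$ and then a small $c>0$, the function $\epsilon=c\rho^N$ satisfies
\begin{equation}
2\epsilon+2\mu\left(\epsilon\|\nabla\chi\|+\|\nabla\epsilon\|\right)\le\eta\quad\text{on }\Omega.\label{eq:eps}
\end{equation}
Fix an odd, piecewise polynomial $C^p$ function $\sigma$ with $\sigma(s)=s$ for $|s|\le1$, $0\le\sigma'\le1$, and $\sigma'(s)=0$ for $|s|\ge2$. Then $|\sigma|\le2$ and $|\sigma(s)-s\sigma'(s)|\le2$. Define
\[
U^+=U+\chi\epsilon\,\sigma(s),\qquad s=(L-U)/\epsilon,
\]
on $O$, and $U^+=U$ on $\D\setminus O$.

The function $U^+$ is definable. It is continuous on $\Omega$ because $\chi$ vanishes near $\Omega\setminus O$. It is continuous at the points of $Y$ because $|U^+-U|\le2\epsilon$, and $\epsilon$ is continuous and vanishes on $Y$. It equals $V$ on $Y$, and $|U^+-U|\le\eta$.

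Near a point of $S$, $\chi=1$ and $|s|<1$, so $U^+=L$ and (\ref{eq:L}) applies. Near a point of $\Omega\setminus O$, $U^+=U$ and (\ref{eq:ind}) applies. On $O\setminus S\subset\D\setminus X$, the function $U^+$ is $C^p$. With $\theta=\chi\sigma'(s)\in[0,1]$, its gradient is
\begin{align*}
\nabla U^+={}&(1-\theta)\nabla U+\theta\nabla L\\
&+\epsilon\sigma(s)\nabla\chi+\chi\,(\sigma(s)-s\sigma'(s))\nabla\epsilon.
\end{align*}
Multiply by $v\in F(x)$. By (\ref{eq:ind}) and (\ref{eq:L}), the first line contributes at most $-W+(n-k+1)\eta$. By (\ref{eq:eps}), the second contributes at most $\eta$. Thus $Y$ and $U^+$ satisfy the claim for $k-1$.
\end{IEEEproof}

The main result can now be stated. No Lyapunov function appears in it.

\begin{thm}\label{thm:cross}
\textbf{\emph{(Cross Term)}} Let $F$ be tame on $\D$, and let $W:\D\to[0,\infty)$ be continuous and definable. Let $M\supset M(F,W)$ be definable and closed in $\D$, and let $\delta$ be a positive continuous definable function on $\Omega=\D\setminus M$. There are definable functions $\Psi,w\in C^p(\R^n)$ such that
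\begin{equation}
\nabla\Psi(x)^TF(x)\le\tfrac12W(x)-w(x)\qquad\forall x\in\D.\label{eq:cross}
\end{equation}
On $\Omega$, $w>0$ and $|\Psi|+\|\nabla\Psi\|\le\delta$. Outside $\Omega$, the functions $\Psi$, $\nabla\Psi$ and $w$ vanish.
\end{thm}
\begin{IEEEproof}
The restriction to $\Omega$ of the map $F_0$ in Remark~\ref{rem:M} has no solutions. Therefore the constant functions $(0,4)$ form a Lyapunov pair for it. Let $\rho$ be a gauge of $\Omega$, and let $\mu$ be the speed bound of $F$. Lemma~\ref{lem:smooth}, with tolerance $\rho^2/(1+\mu\|\nabla\rho\|)\le1$, gives a definable $U\in C^p(\Omega)$ such that $\nabla U^TF\le-3$ on $\Omega\cap\{W=0\}$ and
\begin{equation}
|U|\,\mu\|\nabla\rho\|\le\rho^2\quad\text{on }\Omega.\label{eq:small}
\end{equation}

By (\ref{eq:open}), the set $O=\{x\in\Omega:\nabla U^TF<-2\}$ is open. It contains $\Omega\cap\{W=0\}$. Hence the function equal to $0$ on $O$ and to $(\mu\|\nabla U\|+2)/W$ on $\Omega\setminus O$ is locally bounded on $\Omega$. By Lemma~\ref{lem:gauge}, there are $C$ and $N_0$ with
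\begin{equation}
\nabla U^TF\le-2+C\rho^{-N_0}W\quad\text{on }\Omega.\label{eq:U}
\end{equation}
Increase $C$ and $N_0$ so that $C\rho^{-N_0}$ also bounds all partial derivatives of $U$ of order at most $p$, as well as
\[
(|U|+\|\nabla U\|+|U|\|\nabla\rho\|)/\delta.
\]

It remains to flatten $U$ at the boundary of $\Omega$ without losing the sign in (\ref{eq:U}). Let $N=N_0+p+2$ and
\[
h(s)=\left(\frac{Ns}{1+Ns}\right)^N.
\]
Since $h'/h=N/(s(1+Ns))$ for $s>0$,
\begin{equation}
0\le s^2h'(s)\le h(s)\le N^Ns^N.\label{eq:h}
\end{equation}
The middle inequality does not involve $N$, which is why $U$ could be chosen before $N$. Let $c=1/(2CN^N)$ and $w=c\,h(\rho)$. Let $\Psi=wU$ on $\Omega$ and $\Psi=0$ elsewhere. For $x\in\Omega$ and $v\in F(x)$, (\ref{eq:small})--(\ref{eq:h}) give
\begin{align*}
\nabla\Psi^Tv&=w\,\nabla U^Tv+c\,h'(\rho)\,U\,\nabla\rho^Tv\\
&\le w\left(-2+C\rho^{-N_0}W\right)+w\le\tfrac12W-w.
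\end{align*}
Also, $|\Psi|+\|\nabla\Psi\|\le cN^N\rho^{N-2}C\rho^{-N_0}\delta\le\delta$.

Near a boundary point of $\Omega$, the derivatives of $\rho$ up to order $p$ are bounded, and $h^{(i)}(s)=O(s^{N-i})$. On $\Omega$, the derivatives of $\Psi$ of order at most $p$ are therefore $O(\rho^{N-p-N_0})=O(\rho^2)$, which is $O(\dist(\cdot,\R^n\setminus\Omega)^2)$. Hence $\Psi\in C^p(\R^n)$, and its derivatives vanish outside $\Omega$. On $M$, (\ref{eq:cross}) reduces to $W\ge0$.
\end{IEEEproof}

The first consequence is a quantitative substitute for Barbalat's Lemma. It also characterizes the set $M(F,W)$.

\begin{thm}\label{thm:loj}
\textbf{\emph{(\L{}ojasiewicz Inequality Along Solutions)}} Let $F$ and $W$ be as in Theorem~\ref{thm:cross}, and let $M$ be closed in $\D$. Then $M\supset M(F,W)$ if and only if, for every compact $Q\subset\D$, there are $C,N>0$ such that every solution $x:[0,T]\to Q$ with $0<T\le1$ satisfies
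\begin{equation}
\Big(T\max_{0\le t\le T}d_M(x(t))\Big)^N\le C\int_0^TW(x(t))\,dt.\label{eq:loj}
\end{equation}
\end{thm}
\begin{IEEEproof}
If (\ref{eq:loj}) holds, every solution with $W\equiv0$ lies in $M$. For the converse, it suffices to take $M=M(F,W)$ and $Q$ definable.

Let $J=\{(\tau,T):0<\tau<T\}$. Apply Theorem~\ref{thm:cross} on $\D\times J$ to the map $F(x)\times\{(1,0)\}$, the function $W(x)$, the set $M\times J$ and $\delta=1$. The resulting $\Psi$ vanishes when $\tau=0$ and when $\tau=T$. Integrating (\ref{eq:cross}) along $(x(t),t,T)$ therefore gives
\[
\int_0^Tw(x(t),t,T)\,dt\le\frac12\int_0^TW(x(t))\,dt.
\]
By O4, $w\ge c\,(d_M(x)\,\tau(T-\tau))^k$ on $Q\times\{0\le\tau\le T\le1\}$ for some $c,k>0$.

Let $a\le1$ be the maximum in (\ref{eq:loj}), and let $\bar\mu\ge1$ bound $\mu$ on $Q$. Then $d_M(x(t))\ge a/2$ on a subinterval of length $\ell=Ta/(2\bar\mu)$. On the middle half of that subinterval, $t(T-t)\ge\ell^2/16$. The integral of $w$ is thus at least $c(\ell/2)(a\ell^2/32)^k$, which is at least a fixed positive multiple of $(Ta)^{3k+1}$.
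\end{IEEEproof}

The next result applies Theorem~\ref{thm:cross} in the setting of \cite[Corollary 1]{Fischer2012}. The function $V$ need not be definable.

\begin{cor}\label{cor:ly}
\textbf{\emph{(Strict LaSalle-Yoshizawa Theorem)}} Let (\ref{eq:ode}) have a tame model $(F,\omega)$, with $0\in\D$. Let $W_1,W_2,W$ be continuous definable functions on $\D$, with $W_1,W_2$ positive definite and $W\ge0$. Let $V:\D\times[0,\infty)\to\R$ be locally Lipschitz, with $W_1(x)\le V(x,t)\le W_2(x)$. Fix a closed ball $B_r\subset\D$ about $0$ and $0<\bar c<\min_{\|x\|=r}W_1(x)$. Let $x$ be a Filippov solution on $[t_0,\infty)$ with $x(t_0)\in B_r$, $W_2(x(t_0))\le\bar c$, and
\[
\dot V(x(t),t)\le-W(x(t))\quad\text{a.e.}
\]
Write $z=(x,\omega)$ and $M=M(F,W)\cup(\{0\}\times\R^l)$. The following statements hold with $\Psi$, $w$ and $C,N,a>0$ independent of $V$, of $t_0$ and of the solution.
\begin{enumerate}
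\item There are definable $C^p$ functions $\Psi$ and $w\ge0$, with $w>0$ on $(\D\times\R^l)\setminus M$, such that $U=V+\Psi(z)$ satisfies
\[
\tfrac12W_1\le U\le2W_2,\qquad\dot U\le-\tfrac12W-w\quad\text{a.e.}
\]
\item $d_M(z(t))\to0$ and $\int_{t_0}^\infty d_M(z(t))^N\,dt\le C$.
\item If every solution of $F$ with $W\equiv0$ has $x\equiv0$, then
\[
\|x(t)\|\le C\,(1+t-t_0)^{-a}\qquad\forall t\ge t_0.
\]
\end{enumerate}
\end{cor}
\begin{IEEEproof}
The curve $z$ is a solution of $F$. Theorem~\ref{thm:cross} with $\delta=W_1/2$ gives the first statement.

Since $V\le\bar c$ along the solution, $x$ never reaches the sphere $\|x\|=r$. Hence $z$ stays in a fixed compact definable set $Q$, and is Lipschitz. By O4, $w\ge c\,d_M^N$ on $Q$. Integrating the bound on $\dot U$ bounds the integral of $d_M(z)^N$, and Barbalat's Lemma gives the limit.

In the third case, $M=\{0\}\times\R^l$. By O4, $w\ge c\,W_2^k$ on $Q$ for some $k\ge2$. Thus $\dot U\le-c\,2^{-k}U^k$, and $U\le C(1+t-t_0)^{-1/(k-1)}$. By O4 again, a power of $\|x\|$ is at most a constant multiple of $W_1(x)\le2U$.
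\end{IEEEproof}

\begin{example}
Consider the sign-error adaptive loop
\[
\dot e=-e+\phi(t)^T\theta,\qquad\dot\theta=-\phi(t)\operatorname{sgn}e,
\]
where $\phi$, $\dot\phi$ and $\ddot\phi$ are bounded, and take $\omega=(\phi,\dot\phi)$. At almost every time with $e=0$, also $\dot e=0$ and so $\phi^T\theta=0$. Hence $V=|e|+\frac12\|\theta\|^2$ satisfies $\dot V=-|e|$ a.e., and \cite{Fischer2012} gives $e\to0$. Along a solution of the model with $e\equiv0$, $\phi^T\theta\equiv0$, and differentiating gives $|\dot\phi^T\theta|\le\|\phi\|^2$. Corollary~\ref{cor:ly} adds that $\phi^T\theta$ and $\max\{0,|\dot\phi^T\theta|-\|\phi\|^2\}$ tend to zero and belong to $L^N$ for some finite $N$.
\end{example}

When $V$ is definable too, it can be replaced by a smooth function, and arcs without dissipation can be handled by auxiliary functions. Let $A\subset\R^n$ be nonempty, compact and definable. Call a function on $\R^n$ \emph{proper} if it is continuous, nonnegative, radially unbounded, and vanishes exactly on $A$.

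\begin{thm}\label{thm:mat}
\textbf{\emph{(Smooth Strict Lyapunov Function)}} For a tame map $F$ on $\R^n$, the following are equivalent.
\begin{enumerate}
\item[(a)] There are continuous definable functions $V_1,\dots,V_m$ on $\R^n$, with $V_1$ proper, such that along every solution in $\R^n\setminus A$ some $V_j$ is nonconstant, and the first nonconstant one is nonincreasing.
\item[(b)] There is a proper definable $U\in C^p(\R^n)$ with $\nabla U^TF<0$ on $\R^n\setminus A$.
\end{enumerate}
If they hold, $U$ and $k>1$ can be chosen so that on each bounded set, for some $c>0$,
\begin{equation}
\nabla U^TF\le-c\,U^k.\label{eq:power}
\end{equation}
\end{thm}
\begin{IEEEproof}
Statement (b) gives (a) with $m=1$. Assume (a). Let $\Omega_0=\R^n\setminus A$, and let $G_0$ be the restriction of $F$ to $\Omega_0$. For $1\le j\le m$, let $\Omega_j=\Omega_0\times(0,\infty)\times\R^{j-1}$, with points $(x,y)=(x,y_1,\dots,y_j)$, and define the tame map
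\[
G_j(x,y)=\begin{cases}F(x)\times\{0\}&\text{if }V_i(x)=y_i\ \forall i\le j,\\ \emptyset&\text{otherwise.}\end{cases}
\]
By (a), $G_m$ has no solutions, and $V_j$ is nonincreasing along the solutions of $G_{j-1}$. By Lemma~\ref{lem:chain}, $V_j$ is also locally absolutely continuous along them.

Definable Lyapunov pairs $(\Phi_j,2)$ for $G_j$ are now built for $j=m,\dots,1$, starting from $\Phi_m=0$. Given $\Phi_j$, Lemma~\ref{lem:smooth} with $\delta=1$ gives a definable $U_j\in C^p(\Omega_j)$ such that
\[
\nabla_xU_j(x,V_1(x),\dots,V_j(x))^TF(x)\le-1\quad\forall x\in\Omega_0.
\]
Evaluate $|U_j|+|\partial U_j/\partial y_j|$ at these same points, and take its supremum over $\{V_1=s\}$. This function of $s$ is definable. It is locally bounded on $(0,\infty)$ because $V_1$ is proper. Hence it is at most $\kappa_j(s)=C_j(s^{N_j}+s^{-N_j})$ for some integer $N_j\ge1$.

If $j\ge2$, define on $\Omega_{j-1}$
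\[
\Phi_{j-1}(x,y)=2U_j(x,y,V_j(x))+2\kappa_j(y_1)V_j(x).
\]
Along a solution of $G_{j-1}$, $y$ is constant, and a.e.
\[
\tfrac12\dot\Phi_{j-1}=\nabla_xU_j^T\dot x+\Big(\frac{\partial U_j}{\partial y_j}+\kappa_j(y_1)\Big)\dot V_j\le-1.
\]
This continues the induction until $U_1$ and $\kappa_1$ are obtained.

Let $N=N_1$ and $\lambda(s)=b\,s^{N+1}/(1+s)^{2N+2}$. Then $|\lambda'|\le(N+1)\lambda/s$ and $\lambda\kappa_1\le bC_1\min\{1,s\}$. Choose $b>0$ so small that
\[
(\lambda+|\lambda'|)\kappa_1\le1,\qquad\lambda(s)\kappa_1(s)\le s/4.
\]
The function $\Phi_0=V_1+\lambda(V_1)U_1(x,V_1)$ satisfies $|\Phi_0-V_1|\le V_1/4$ on $\Omega_0$. Along solutions in $\Omega_0$, a.e.,
\begin{align*}
\dot\Phi_0&=\Big(1+\lambda'U_1+\lambda\frac{\partial U_1}{\partial y_1}\Big)\dot V_1+\lambda\nabla_xU_1^T\dot x\\
&\le-\lambda(V_1).
\end{align*}
Lemma~\ref{lem:smooth} with $\delta=\min\{V_1/4,\lambda(V_1)/2\}$ gives a definable $U_0\in C^p(\Omega_0)$ with
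\begin{equation}
\tfrac12V_1\le U_0\le\tfrac32V_1,\qquad\nabla U_0^TF\le-\tfrac12\lambda(V_1).\label{eq:U0}
\end{equation}

By the argument used for $\kappa_j$, the derivatives of $U_0$ up to order $p$ are $O(V_1^{-N'})$ near $A$, for some $N'$. Those of $U=U_0^q$ are then $O(V_1^{q-p-pN'})$. By O4, this is $O(d_A^2)$ for a large integer $q$. Hence $U$, extended by zero on $A$, is $C^p$. By (\ref{eq:U0}), it is proper and satisfies (\ref{eq:power}) with $k=(q+N)/q$.
\end{IEEEproof}

\begin{rem}
For $m=1$, condition (a) says only that a continuous definable Lyapunov function is nonincreasing and is constant on no solution arc outside $A$. For $m>1$, it is a nested Matrosov condition. In contrast to \cite{Loria2005,Teel2016}, no bounds on the derivatives of the $V_j$ are assumed. State constraints are included by making $F$ empty outside a closed definable set.
\end{rem}

\begin{cor}\label{cor:robust}
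\textbf{\emph{(Rate and Robustness)}} Under condition (a), there is $a>0$ with the following property. For every $R>0$ there are $C,\eta_0>0$ such that, if $0\le\eta\le\eta_0$, $x:[0,\infty)\to\R^n$ is locally absolutely continuous, $\|x(0)\|\le R$, and $(x,\dot x)$ is a.e.\ within distance $\eta$ of the graph of $F$, then
\begin{equation}
\dist(x(t),A)\le C\left((1+t)^{-a}+\eta^a\right)\qquad\forall t\ge0.\label{eq:robust}
\end{equation}
\end{cor}
\begin{IEEEproof}
Take $U$ and $k$ from (\ref{eq:power}). Fix $\bar u>\max_{\|x\|\le R}U$, and let $Q=\{U\le\bar u\}$ and $\eta_0\le1$. On a ball containing the unit neighborhood of $Q$, the map $F$ is bounded and $\nabla U$ and $U^k$ are Lipschitz. Compare $(x,\dot x)$ with a nearest point of the graph. As long as $x\in Q$, this gives
\[
\dot U\le-c\,U^k+C'\eta\quad\text{a.e.}
\]
If $2C'\eta_0<c\bar u^k$, then $x$ cannot leave $Q$. Moreover, $\dot U\le-cU^k/2$ whenever $U^k\ge2C'\eta/c$. Hence
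\[
U(x(t))\le C''\max\{(1+t)^{-1/(k-1)},\eta^{1/k}\}.
\]
By O4, $\dist(x,A)^N\le CU$ on $\{U\le1\}$. The same bound holds on $Q$ with the same $N$ and a larger constant, so $a$ does not depend on $R$.
\end{IEEEproof}

The perturbations in Corollary~\ref{cor:robust} include additive disturbances, as well as errors in the state at which a discontinuity is evaluated.

\begin{example}
Consider a chain of $n$ unit masses attached to a wall at $q_0=0$ and damped only at the free end:
\begin{align*}
\ddot q_i&=u_{i+1}-u_i\quad(i<n),\\
\ddot q_n&=-u_n-b(t)\gamma(\dot q_n),\qquad u_i\in\partial P_i(q_i-q_{i-1}).
\end{align*}
Each $P_i$ is semialgebraic, locally Lipschitz, positive definite and radially unbounded, and its Clarke gradient satisfies $0\notin\partial P_i(s)$ for $s\ne0$. Relays, preloaded springs and power-law springs may be mixed. The coefficient $b$ is measurable with values in a compact interval of $(0,\infty)$. The function $\gamma$ is continuous and semialgebraic, with $v\gamma(v)>0$ for $v\ne0$.

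The energy $V=\sum_i(\frac12\dot q_i^2+P_i(q_i-q_{i-1}))$ satisfies $\dot V=-b\,\dot q_n\gamma(\dot q_n)$ a.e. If $V$ is constant on an interval, then $\dot q_n\equiv0$ there, so $u_n=0$ a.e.\ and $q_n\equiv q_{n-1}$. Repeating this argument down the chain gives $q\equiv0$. Theorem~\ref{thm:mat} applies with $m=1$. Every such chain therefore has a $C^p$ semialgebraic strict Lyapunov function and satisfies (\ref{eq:robust}). Smooth chains were treated by Lie derivatives in \cite{Dymov2024}.
\end{example}

\begin{cor}\label{cor:alg}
\textbf{\emph{(Computability)}} Suppose that all data are semialgebraic, with real algebraic coefficients. There are algorithms that decide whether $(V,W)$ is a Lyapunov pair, decide whether given functions $V_1,\dots,V_m$ satisfy (a), compute $M(F,W)$, and compute semialgebraic functions $\Psi$, $w$ and $U$ as in Theorems~\ref{thm:cross} and~\ref{thm:mat} whenever their hypotheses hold.
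\end{cor}
\begin{IEEEproof}
First-order sentences over the reals with real algebraic coefficients are decidable, and have the same truth value over the real algebraic numbers \cite{Bochnak1998}. The properties required of the partition $S_n,\dots,S_0$ in the first assertion of Lemma~\ref{lem:strata} are first-order. So are those required of $\Psi$, $w$ and $U$. These objects exist in the semialgebraic structure. By treating the coefficients of their descriptions as unknowns, they also exist with real algebraic coefficients. Enumerating descriptions and testing each one therefore terminates.

Given the partition, (\ref{eq:test}) is a first-order sentence. Given the partition for $F_0$, Remark~\ref{rem:M} gives a formula for $M(F,W)$. Properness is first-order. The rest of (a) says that $(V_j,0)$ is a Lyapunov pair for $G_{j-1}$ for each $j$, and that $(0,1)$ is one for $G_m$.
\end{IEEEproof}

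Condition (a) with $m=1$ excludes all arcs on which $V$ is constant, whereas LaSalle's principle excludes only complete solutions. The final example shows that the weaker hypothesis is not enough.

\begin{example}\label{ex:log}
On $\R^3$, let $(r,\vartheta)$ be polar coordinates for $(x_1,x_2)$, and let $h=x_3^2\max\{0,-x_2-r/2\}$. The system
\begin{gather*}
\dot x_1=-rx_2-hx_1,\qquad\dot x_2=rx_1-hx_2,\\
\dot x_3=-x_3+\max\{0,x_2\}
\end{gather*}
is semialgebraic and locally Lipschitz. It satisfies $\dot\vartheta=r$, $\dot r=-hr$, and $\frac{d}{dt}|x_3|\le r-|x_3|$ a.e. Thus $V=\max\{r,|x_3|\}$ is nonincreasing.

Suppose that $V\equiv c>0$ on $[0,\infty)$. If $r<c$ at some time, then $|x_3|\equiv c$ from then on, which contradicts the last inequality. Hence $r\equiv c$ and $h\equiv0$, so $x_3$ vanishes during each passage through the sector $x_2<-r/2$. But after one such passage, the next visit to $x_2>0$ makes $x_3$ positive forever. No such solution exists, and LaSalle's principle gives global asymptotic stability.

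Now start at $(r_0,0,0)$ with $0<r_0\le1$. Then $r\le r_0$ and $0\le x_3\le1$ for all time. Whenever $h>0$, the coordinate $x_2$ has been nonpositive for a time of at least $\pi/(6r_0)$. Hence $h\le x_3^2\le\exp(-1/r_0)$ at those times. At $t=\exp(1/r_0)$, it follows that
\[
r(t)\ge r_0\exp(-1)=\exp(-1)/\ln t.
\]
So (\ref{eq:robust}) fails even for $\eta=0$, and no function as in (b) exists in any polynomially bounded structure.
\end{example}

\section{Conclusion}

For discontinuous systems with a tame model, a semi-definite Lyapunov inequality can be made strict outside the closure of the dissipation-free solution arcs by adding one smooth definable cross term. When that set is the origin, the hypotheses of the nonsmooth LaSalle-Yoshizawa Theorem imply power-law decay. When the Lyapunov function is also definable, it can be replaced by a smooth strict one, and the decay is robust. The exponents obtained are not claimed to be optimal, and the algorithms are not claimed to be efficient. Example~\ref{ex:log} shows that the condition on arcs cannot be replaced by LaSalle's condition on complete solutions.

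\end{document}
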